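# Underdetermined Polytopic Matrix Factorization within One Measurement of the Optimum: Identifiability via Determinant Maximization and Vertex Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

Polytopic matrix factorization (PMF) uses determinant maximization (Det-Max) to recover latent vectors in a known polytope from unknown linear mixtures. A recent theorem treats $M$ measurements of $r>M$ components when the latent vectors lie in $p$-dimensional spans of faces. It assumes that the relations among these spans are generated by groups of at most $q$ spans, and that $M$ is at least the largest dimension $d_q$ of such a group. This paper removes both assumptions for generic mixing matrices. For every full-dimensional polytope, Det-Max recovers the mixing matrix and all latent samples once $M\ge\max\{p,\mu\}+1$, where $\mu$ is given by a partition formula on the vertices. This budget never exceeds the earlier one, and it can be constant when the earlier one grows linearly in $r$. It is within one measurement of optimal whenever the origin is interior and $p\ge2$. For the four canonical polytopes with $r\ge5$, the exact threshold is $M=p+1$. The same holds, when $p\ge3$, for all sign-symmetric polytopes. The earlier requirement that every cell be populated can also be replaced by polynomially many generic samples.

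## 1 Introduction

Structured matrix factorization explains observations as $Y=H_gS_g$ and relies on constraints to single out the generating factors. In PMF, the constraint is that the columns of $S_g$ belong to a polytope $\mathcal P\subset\mathbb R^r$ (Tatli & Erdogan, 2021). Different polytopes express sparsity, nonnegativity, amplitude bounds, and mixtures of these properties.

Anonymous (2027) extended PMF identifiability to $M<r$ by placing the samples on the linear spans of low-dimensional faces. Their proof matches true spans with candidate spans and then glues the resulting local maps. Gluing requires that the relations among spans be generated by small groups, and that $H_g$ be injective on each group. This costs $2p$ measurements for the cube with $p\ge2$. It costs more than $r/2$ for a product of two simplices, and for other polytopes it is impossible with any $M<r$.

How many measurements does the problem itself need? This paper shows that the answer is governed by two numbers: the span dimension $p$, and an index $\mu$ of the vertex configuration that does not depend on $p$.

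The argument does not glue local maps. A competing factorization produces straight lines inside the set of all possible data matrices. Their tangency to that set is a linear condition. This condition descends from faces to vertices, where a classical rank formula resolves it.

### 1.1 Related Work

The closest result is Theorem 3.3 of Anonymous (2027), restated in Section 2.2. The face-span model and the division into a structural step and a volume step come from that paper. Its cell-matching argument, reused here, goes back to Hillar & Sommer (2015) and Garfinkle & Hillar (2019). The volume step is due to Tatli & Erdogan (2021).

For coordinate-sparse sources, identification from $p+1$ mixtures is a long-standing theme (Georgiev et al., 2005; see Cohen & Gillis, 2019, for a correction concerning nongeneric samples). Sitharam et al. (2014) characterize generic local uniqueness with known supports. No novelty is claimed for the value $p+1$ in the sparse case. Unlike the coordinate axes, the vertex lines of a general polytope are linearly dependent, and these dependencies are the subject here.

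The proofs borrow from rigidity theory. Develin et al. (2007) study the directions of labeled vectors under a linear map, generalizing Whiteley's parallel redrawings. The formula for $\mu$ is an instance of a theorem of Lovász (1977). Comparing tangent spaces of measurement sets is the method of Connelly (2005) and Gortler et al. (2010), and Gortler et al. (2019) treat unlabeled distance measurements. Spending one extra dimension to pass from local to global uniqueness parallels Jordán (2017). The new steps are the linear condition for unknown cell labels, its descent through the face lattice, and the lower bounds for Det-Max.

### 1.2 Contributions

- **Identifiability without relation completeness.** For every polytope, $\max\{p,\mu\}+1\le M<r$ suffices for almost every mixing matrix (Theorem 3.3). This contains the generic-mixing form of the earlier theorem (Proposition 3.4).
- **Lower bounds.** Det-Max can fail when $M\le p$ or $M<\mu$, and no smaller function of $p$ and $\mu$ suffices for all polytopes (Theorem 3.5).
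- **Exact thresholds.** The threshold is $p+1$ for the canonical polytopes and for broad families with heterogeneous constraints (Section 4).
- **Few populated cells.** With $m=\max\{p,\mu\}+1$, fewer than $rm^2$ generic samples suffice for the structural step, however many cells there are (Lemma 3.1).

## 2 Background on Underdetermined PMF

### 2.1 Data Model

Let $\mathcal P\subset\mathbb R^r$ be a full-dimensional polytope and let $1\le p<r$. Call a nonempty face $F$ *retained* if $0\notin\operatorname{aff}F$. A retained $j$-face has a linear span of dimension $j+1$. Let $L_1,\dots,L_J$ be the distinct spans of the retained $(p-1)$-faces. The *cells* are the sets $L_a\cap\mathcal P$, and their union is the *skeleton*.

The data are $Y=H_gS_g$, where $H_g\in\mathbb R^{M\times r}$ and the columns of $S_g\in\mathbb R^{r\times N}$ lie in the skeleton. A pair $(H,S)$ is *feasible* if $HS=Y$ and the columns of $S$ lie in the skeleton. The Det-Max problem is

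$$\max_{(H,S)\ \text{feasible}}\ \tfrac12\log\det\big(\tfrac1N SS^\top\big).\tag{1}$$

Let $\mathcal A_{\mathcal P}=\{Q:Q\mathcal P=\mathcal P\}$. This finite group permutes the cells, and its elements have determinant $\pm1$. Recovery is therefore possible only up to $\mathcal A_{\mathcal P}$.

### 2.2 The Existing Guarantee

The spans are *$q$-relation-complete* if every relation $\sum_a z_a=0$ with $z_a\in L_a$ is a sum of such relations having at most $q$ nonzero terms. Let $d_q$ be the largest dimension of a sum of at most $q$ spans.

Let $\mathcal E$ be the maximum-volume ellipsoid in $\mathcal P$, and let $*$ denote polarity about its center. The matrix $S_g$ is *sufficiently scattered* if $\mathcal E\subseteq\operatorname{conv}S_g$ and $(\operatorname{conv}S_g)^*\cap\partial\mathcal E^*=\operatorname{ext}\mathcal P^*$.

Anonymous (2027, Theorem 3.3) prove that every maximizer of (1) equals $(H_gQ^{-1},QS_g)$ for some $Q\in\mathcal A_{\mathcal P}$, under four hypotheses:

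1. The spans are $q$-relation-complete for some $q\ge2$ with $d_q\le M$.
2. $H_g$ is injective on every sum of at most $q$ spans. This holds for almost every $H_g$ when $d_q\le M$.
3. Every cell contains $J(p-1)+1$ samples, any $p$ of which are independent.
4. $S_g$ is sufficiently scattered.

## 3 Underdetermined PMF through Vertex Geometry

### 3.1 The Vertex Index

Let $\mathcal V$ be the set of nonzero vertices of $\mathcal P$. A *circuit* is a minimal linearly dependent subset of $\mathcal V$. Being equal or lying on a common circuit is an equivalence relation. Its classes, the *components*, have spans $V_1,\dots,V_c$ with $\mathbb R^r=\bigoplus_iV_i$ (Oxley, 2011, Chapter 4).

Let $E_1,\dots,E_c$ be the projections of this decomposition, and put $\mathcal D=\operatorname{span}\{E_1,\dots,E_c\}$. A matrix belongs to $\mathcal D$ exactly when every $v\in\mathcal V$ is an eigenvector, because the eigenvalues must agree along each circuit. In particular, $DL_a\subseteq L_a$ for all $D\in\mathcal D$.

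**Definition 3.1 (Vertex index).** *The index $\mu=\mu(\mathcal P)$ is the least integer $m\ge1$ such that*

$$m\Big(\sum_{X\in\Pi}\operatorname{rank}X-r\Big)\ \ge\ |\Pi|-c\qquad\text{for every partition }\Pi\text{ of }\mathcal V.\tag{2}$$

The bracket is nonnegative. It vanishes only when every part is a union of components, and then $|\Pi|\le c$. Hence $\mu$ is finite, and (2) holds exactly for $m\ge\mu$. Lemma A.2 gives its meaning: $\mu$ is the least number of rows for which the labeled lines $\mathbb RHv$ determine a generic $H$ up to $\mathcal D$.

### 3.2 Conditions for Joint Identifiability

For a list of labels $\mathbf a=(a_1,\dots,a_n)\in[J]^n$, let $\mathcal T_{\mathbf a}$ be the space of matrices $T=[t_1\cdots t_n]$ with $t_k\in L_{a_k}$. Fix $m>p$ and $H\in\mathbb R^{m\times r}$. Let $\mathcal N(H,T)$ be the space of linear maps $A:\mathbb R^r\to\mathbb R^{m\times m}$ for which there are scalars $u_k$ with

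$$\operatorname{im}\big(A(t_k)-u_kI\big)\subseteq HL_{a_k},\qquad k=1,\dots,n.\tag{3}$$

The scalars are unique because $m>p$. This space always contains the *trivial* maps

$$A(x)=f(x)I+\sum_{i=1}^c(HE_ix)\,\varphi_i^\top,\tag{4}$$

where $f$ is a linear functional and $\varphi_i\in\mathbb R^m$. For these maps, $u_k=f(t_k)$.

**Definition 3.2 (Rigid list).** *The list $\mathbf a$ is $m$-rigid if $\mathcal N(H,T)$ contains only trivial maps for some $T\in\mathcal T_{\mathbf a}$ and some $H\in\mathbb R^{m\times r}$ that is injective on every $L_a$.*

Rigidity is certified by one rank computation. The next lemma shows that short rigid lists exist.

**Lemma 3.1 (Existence of rigid lists).**

1. *If $\max\{p,\mu\}+1\le m<r$, the list containing each label $p$ times is $m$-rigid.*
2. *Every $m$-rigid list has an $m$-rigid sublist with fewer than $rm^2$ entries.*
3. *Suppose an $m$-rigid list exists. Draw labels independently, giving each label probability at least $\eta>0$ divided by the size of its $\mathcal A_{\mathcal P}$-orbit. Then $n\ge\eta^{-1}rm^2\ln(rm^2/\delta)$ draws form an $m$-rigid list with probability at least $1-\delta$.*

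For the cube $[-1,1]^r$, all cells form one orbit, so uniform labels give $\eta=1$.

**Assumption 3.1 (Cell population).** *One of the following holds.*

*(a) Every cell contains $J(p-1)+1$ samples, any $p$ of which are independent.*

*(b) For some $m\le M$ and some $m$-rigid list $\mathbf a$, the samples include the columns of a regular matrix $T\in\mathcal T_{\mathbf a}$.*

Here *regular* means lying outside the Lebesgue-null set of Proposition A.4. If $0\in\mathcal P$, each cell has positive volume in its span, and independent samples with densities on their cells are regular almost surely. All other samples are arbitrary and may, for example, be vertices.

**Assumption 3.2 (Volume condition).** *Every matrix $B$ with $|\det B|\ge1$ that maps all samples into $\mathcal P$ belongs to $\mathcal A_{\mathcal P}$.*

Sufficient scattering implies Assumption 3.2 (Tatli & Erdogan, 2021; Anonymous, 2027, Lemma 3.2). So does the presence of all vertices among the samples, by comparing the volumes of $B\mathcal P\subseteq\mathcal P$.

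### 3.3 Identifiability

The first step reduces all feasible factorizations to changes of coordinates.

**Theorem 3.2 (Linear ambiguity).** *Suppose that some list is $m$-rigid with $m\le M$, and let $S_g$ satisfy Assumption 3.1. For almost every $H_g$, every feasible pair has the form*

$$S=BS_g,\qquad H=H_gB^{-1}$$

*with $B$ invertible. Under Assumption 3.1(a), $B$ permutes the spans $L_a$. If also $M\ge d_2$, the exceptional set of matrices $H_g$ can be chosen independently of $S_g$.*

Adding the volume step gives the main result.

**Theorem 3.3 (Det-Max identifiability).** *Let $\mathcal P$ be any full-dimensional polytope, and suppose*

$$\max\{p,\mu(\mathcal P)\}+1\le M<r.\tag{5}$$

*Let $S_g$ satisfy Assumptions 3.1 and 3.2. For almost every $H_g\in\mathbb R^{M\times r}$, the global maximizers of (1) are exactly the pairs*

$$(H_gQ^{-1},\,QS_g),\qquad Q\in\mathcal A_{\mathcal P}.$$

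*Condition (5) may be replaced by the existence of an $m$-rigid list with $m\le M$. Under Assumption 3.1(a) and $M\ge d_2$, one exceptional set serves all $S_g$.*

In particular, recovery holds almost surely when $H_g$ has a density and is independent of the sources. The vanishing-regularization conclusion of Anonymous (2027) also carries over, since their Lemma C.1 uses only compactness of the skeleton and the full row rank of $S_g$.

To compare budgets, let $\kappa$ be the least integer $m\ge1$ such that the linear relations among $\mathcal V$ are spanned by relations whose supports have rank at most $m$.

**Proposition 3.4 (Comparison of budgets).** *Always $\mu\le\kappa$. If the spans are $q$-relation-complete with $q\ge2$ and $d_q<r$, then $\max\{p,\kappa\}+1\le d_q$.*

Since also $d_2\le d_q$, Theorem 3.3 contains the earlier theorem for generic $H_g$, including its uniformity in $S_g$.

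### 3.4 Necessity of the Measurement Budget

Say that *Det-Max fails at $M$* if every source matrix can be extended, by finitely many skeleton columns, to a matrix $S_g$ with two properties:

- Its columns include all vertices of $\mathcal P$.
- The pair $(H_g,S_g)$ does not maximize (1) for a set of $H_g\in\mathbb R^{M\times r}$ of positive measure.

Such an extension preserves Assumption 3.1 and satisfies Assumption 3.2. It is also sufficiently scattered whenever any source matrix for $\mathcal P$ is. Failure therefore concerns the number of measurements and cannot be blamed on the sample hypotheses.

**Theorem 3.5 (Lower bounds).**

1. *If $0\in\mathcal P$, Det-Max fails at every $M\le p$.*
2. *If $0\in\operatorname{int}\mathcal P$ and $p\ge2$, Det-Max fails at every $M<\mu$.*
3. *For all integers $d>p\ge1$, there is a polytope in $\mathbb R^{2d}$ with $\mu=d$ that admits sufficient scattering and for which Det-Max fails at $M=\mu$.*

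Thus (5) is exactly optimal when $0\in\mathcal P$ and $\mu\le p$. For every polytope with an interior origin and $p\ge2$, at most one value of $M$ remains undecided.

## 4 Canonical and Heterogeneous Models

The canonical domains are the $\ell_1$ ball $\mathcal B_1^r$, its nonnegative part $\mathcal B_{1,+}^r$, and the cubes $[-1,1]^r$ and $[0,1]^r$. Call a polytope *sign-symmetric* if it is invariant under every coordinate sign change. This includes all domains of signed coefficients defined by amplitude bounds and weighted, possibly overlapping, $\ell_1$ budgets.

**Proposition 4.1 (Polytope certificates).**

1. *Both $\ell_1$ domains have $\mu=1$.*
2. *For $r\ge5$, both cubes have $\mu\le2$. For $p=1$, the list of all their labels is $2$-rigid.*
3. *Every sign-symmetric polytope has $\mu\le3$.*
4. *Every product $\mathcal P_1\times\mathcal P_2$ with both factors of dimension at least two has $\mu\le3$. If both factors are the regular $d$-simplex centered at the origin, the product admits sufficient scattering and has $\kappa\ge d$.*
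5. *If $|\mathcal V|=n>r$ and any $r$ elements of $\mathcal V$ are independent, then $\mu=\lceil(n-1)/(n-r)\rceil$ and $\kappa=r$.*

The resulting sufficient values of $M$, subject to $M<r$, are as follows.

| Polytope | Anonymous (2027) | This paper |
|---|---|---|
| $\mathcal B_1^r$, $\mathcal B_{1,+}^r$ | $2p$ | $p+1$ |
| Either cube, $r\ge5$, $p\ge2$ | $2p$ | $p+1$ |
| $[-1,1]^r$ and $[0,1]^r$, $r\ge5$, $p=1$ | $4$ and $3$ | $2$ |
| Sign-symmetric polytopes, and products as above | case by case | $\max\{p,3\}+1$ |
| Product of two centered regular $d$-simplices | at least $r/2+1$ | $\max\{p,3\}+1$ |
| At least $2r-1$ vertices in general position | none below $r$ | $\max\{p,2\}+1$ |

By Theorem 3.5, every entry of the last column that equals $p+1$ is the exact threshold when $0\in\mathcal P$. For the cubes, underdetermined recovery now covers every $p\le r-2$, where the earlier budget required $p<r/2$.

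## 5 Conclusions and Limitations

Relation completeness is not needed for generic underdetermined PMF. The faces enter the measurement budget only through their dimension, and the rest is determined by ranks of vertex sets.

**Limitations.** The results concern almost every mixing matrix. They do not replace the earlier deterministic guarantee for a particular $H_g$. When $\mu>p$, the value $M=\mu$ is not decided in general: it succeeds for cube vertex lines and fails in Theorem 3.5(3). Necessity of $M\ge\mu$ is proved only for $p\ge2$ and an interior origin. The sample count of Lemma 3.1 does not include samples needed for Assumption 3.2. Noise and the computation of a global maximizer are not treated.

## A Proof of the Identifiability Theorem

**Proof overview.**

1. Interpret $\mu$ through Lovász's formula (Section A.1).
2. Push condition (3) down to the vertices and solve it there (Section A.2).
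3. Show that each row of a competing source matrix gives a solution of (3), so that rigidity forces a linear change of coordinates (Section A.3).
4. Apply the volume condition (Section A.4).

Two elementary facts are used throughout. A matrix with polynomial entries has its maximal rank almost everywhere. Almost every $m\times r$ matrix is injective on a given subspace of dimension at most $m$.

### A.1 Preliminary Work

**Lemma A.1 (Faces above a face).** *Let $R$ be a retained $j$-face with $j\le r-2$. The retained $(j+1)$-faces containing $R$ together span $\mathbb R^r$. In particular, they have at least $r-j-1$ distinct spans.*

*Proof.* The tangent cone of $\mathcal P$ at $R$, modulo the directions of $R$, is pointed and full-dimensional. Its extreme rays correspond to the $(j+1)$-faces containing $R$. These faces therefore affinely span $\mathbb R^r$. A non-retained one has a linear span of dimension $j+1$, which must equal $\operatorname{span}R$. Each retained one adds exactly one dimension to $\operatorname{span}R$. ∎

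By repetition, every retained face of dimension at most $p-1$ lies in some $L_a$. In particular, every vertex is in the skeleton, and the $L_a$ span $\mathbb R^r$.

The following theorem is due to Lovász (1977); a complete proof is in Raz & Wigderson (2019, Sections 5–7). If $W_1,\dots,W_n$ are nonzero subspaces of a Euclidean space, then for almost every vector $h$,

$$\dim\sum_i(W_i\cap h^\perp)=\min_\Pi\sum_{X\in\Pi}\Big(\dim\sum_{i\in X}W_i-1\Big),\tag{6}$$

where $\Pi$ ranges over the partitions of $[n]$. Repeating a subspace changes neither side.

For $H\in\mathbb R^{m\times r}$, define

$$\mathcal K(H)=\{G\in\mathbb R^{m\times r}:Gv\in\mathbb RHv\text{ for all }v\in\mathcal V\}\ \supseteq\ H\mathcal D.$$

**Lemma A.2 (Meaning of the index).** *For almost every $H\in\mathbb R^{m\times r}$, we have $\mathcal K(H)=H\mathcal D$ if $m\ge\mu$, and $\mathcal K(H)\ne H\mathcal D$ if $m<\mu$.*

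*Proof.* Use the trace inner product and put $W_v=\{wv^\top:w\in\mathbb R^m\}$. Then $W_v\cap H^\perp=\{wv^\top:w\perp Hv\}$. The orthogonal complement of the sum of these spaces is $\mathcal K(H)$. Since $\dim\sum_{v\in X}W_v=m\operatorname{rank}X$, formula (6) gives

$$\dim\mathcal K(H)=\max_\Pi\Big[|\Pi|-m\Big(\sum_{X\in\Pi}\operatorname{rank}X-r\Big)\Big].$$

For almost every $H$, the space $H\mathcal D$ has dimension $c$. The maximum is at most $c$ exactly when (2) holds. ∎

**Lemma A.3 (Rigidity is generic).** *For every list, $\dim\mathcal N(H,T)$ is constant almost everywhere, with value at least $r+cm$. The list is $m$-rigid exactly when this value is $r+cm$. In that case $\mathcal N(H,T)$ contains only trivial maps for almost every $(H,T)$.*

*Proof.* Restrict to matrices $H$ that are injective on every $L_a$. Condition (3) is the linear system $A(t_k)=u_kI+HZ_k$, where the columns of $Z_k$ lie in $L_{a_k}$. Its coefficients are polynomial in $(H,T)$, and $A$ determines $u_k$ and $Z_k$. Thus $\dim\mathcal N$ takes its minimum value almost everywhere.

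It remains to see that the trivial maps have dimension $r+cm$. If (4) vanishes, evaluating it at a vertex $v\in\mathcal V\cap V_i$ gives $f(v)I+Hv\varphi_i^\top=0$. Since $m\ge2$ and $Hv\ne0$, we get $f(v)=0$ and $\varphi_i=0$. So the parametrization (4) is injective. ∎

### A.2 Proof of the Rigid-List Lemma

*Proof of Lemma 3.1(1).* Choose $T$ so that its columns labeled $a$ form a basis of $L_a$. Write $H_-$ for $H$ with its first row removed. Since $m-1\ge\mu$, Lemma A.2 lets us choose $H$ such that:

- $H$ is injective on the span of any $m$ vertices;
- $H_-v\ne0$ for all $v\in\mathcal V$;
- $\mathcal K(H)=H\mathcal D$ and $\mathcal K(H_-)=H_-\mathcal D$.

Let $A\in\mathcal N(H,T)$.

**Descent to the vertices.** Fix $v\in\mathcal V$. We claim that for every retained face $R\ni v$ of dimension $j\le p-1$, there is a scalar $u$ with

$$\operatorname{im}\big(A(v)-uI\big)\subseteq H\operatorname{span}R.\tag{7}$$

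For $j=p-1$, expand $v$ in the chosen basis of $\operatorname{span}R$ and use (3).

Now let $j\le p-2$ and assume the claim for $j+1$. Since $r\ge p+2$, we have $r-j-1\ge3$. Lemma A.1 gives retained $(j+1)$-faces $F_1,F_2,F_3\supset R$ with distinct spans. Let $u_1,u_2,u_3$ be their scalars in (7).

Let $\pi$ be the quotient map from $\mathbb R^m$ to $\mathbb R^m/H\operatorname{span}R$. Its rank is $m-j-1\ge2$. Any two of the $F_i$ span a space of dimension $j+3\le m$, on which $H$ is injective. Hence the spaces $\ell_i=\pi H\operatorname{span}F_i$ are three distinct lines, and

$$\operatorname{im}\big(\pi A(v)-u_i\pi\big)\subseteq\ell_i.$$

Suppose that the $u_i$ are distinct. Each $2\times2$ minor of $\pi A(v)-t\pi$ is a polynomial in $t$ of degree at most two with three roots, so it is zero. Its $t^2$ coefficient is the corresponding minor of $\pi$. This contradicts $\operatorname{rank}\pi\ge2$.

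So two scalars coincide, say $u_1=u_2$. Then $\pi A(v)-u_1\pi$ has image in $\ell_1\cap\ell_2=\{0\}$, which proves (7).

Taking $R=\{v\}$ gives scalars $u_v$ and vectors $\varphi_v$ with

$$A(v)=u_vI+Hv\,\varphi_v^\top\qquad(v\in\mathcal V).\tag{8}$$

**The scalars are linear in $v$.** Define $Gx=A(x)e_1$ and $\lambda_v=\varphi_v^\top e_1$. By (8),

$$Gv=u_ve_1+\lambda_vHv.$$

Removing the first row gives $G_-v=\lambda_vH_-v$. Thus $G_-=H_-D$ for some $D\in\mathcal D$, and $Dv=\lambda_vv$ because $H_-v\ne0$. It follows that $(G-HD)v=u_ve_1$. So $u_v=f(v)$ for the linear functional $f=e_1^\top(G-HD)$.

**The map is trivial.** By (8), for every $l\in[m]$ the map $x\mapsto(A(x)-f(x)I)e_l$ lies in $\mathcal K(H)=H\mathcal D$. This is the form (4). ∎

*Proof of Lemma 3.1(2).* Fix a witnessing pair $(H,T)$. Start from the $rm^2$-dimensional space of all maps $A$ and impose the conditions (3) one at a time. Keep only those that lower the dimension. Fewer than $rm^2$ are kept, and they define the same space. ∎

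*Proof of Lemma 3.1(3).* Let $\Delta(\mathbf a)$ be the generic dimension of $\mathcal N$ minus $r+cm$. It is an integer in $[0,rm^2]$ and vanishes exactly for rigid lists. Let $g(b)\ge0$ be its decrease when the label $b$ is appended to $\mathbf a$.

Fix a rigid list $\mathbf b$ of length at most $rm^2$. For $Q\in\mathcal A_{\mathcal P}$, the list $Q\mathbf b$ is also rigid, by the substitution $(H,T,A)\mapsto(HQ^{-1},QT,A\circ Q^{-1})$. Appending it to $\mathbf a$ reduces $\Delta$ to zero. The codimension of an intersection is at most the sum of the codimensions, so

$$\sum_kg(Qb_k)\ge\Delta(\mathbf a).$$

Averaging over $Q$ shows that the mean of $g$ on some orbit is at least $\Delta(\mathbf a)/(rm^2)$. A random label therefore decreases $\Delta$ by at least $\eta\Delta(\mathbf a)/(rm^2)$ in expectation. After $n$ draws,

$$\Pr(\Delta\ne0)\le\mathbb E\Delta\le rm^2e^{-\eta n/(rm^2)}\le\delta.\qquad∎$$

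### A.3 Proof of the Linear Ambiguity Theorem

We use two standard facts (Bochnak et al., 1998, Chapters 2 and 9). The first follows from stratification, and the second from Sard's theorem applied after coordinate projections.

- **(S1)** A semialgebraic set of dimension at most $\nu$ is a smooth $\nu$-manifold near each of its points outside a semialgebraic subset of dimension less than $\nu$.
- **(S2)** A polynomial map sends the set where its differential has rank less than $\nu$ to a semialgebraic set of dimension less than $\nu$.

**Proposition A.4 (Rigid lists exclude other labelings).** *Let $\mathbf a$ be $m$-rigid. Almost every $T\in\mathcal T_{\mathbf a}$ has rank $r$ and admits a finite set $\mathfrak B(T)$ of invertible matrices such that the following holds for almost every $H\in\mathbb R^{m\times r}$. If $H'T'=HT$ and each column of $T'$ lies in some $L_b$, then*

$$T'=DB_0T$$

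*for some $B_0\in\mathfrak B(T)$ and some invertible $D\in\mathcal D$.*

*Proof.* For each $\mathbf b\in[J]^n$, define

$$\Phi_{\mathbf b}:\mathbb R^{m\times r}\times\mathcal T_{\mathbf b}\to\mathbb R^{m\times n},\qquad(H',T')\mapsto H'T'.$$

Its differential is $(G,Z)\mapsto GT'+H'Z$. Put $\nu=mr+np-c$.

**Step 1: every differential has rank at most $\nu$.** Let $e=r-\operatorname{rank}T'$. The kernel contains the pairs $(G,0)$ with $GT'=0$, which form a space of dimension $me$. It also contains $(H'D,-DT')$ for $D\in\mathcal D$. The second entries of these pairs span a space of dimension at least $c-e$, because at most $e$ of the matrices $E_iT'$ vanish.

The kernel therefore has dimension at least $c+(m-1)e$. So the rank is at most $\nu$, and equality forces $\operatorname{rank}T'=r$.

**Step 2: the true labels attain rank $\nu$.** By Lemma A.3, we may assume that $H$ is injective on every $L_a$ and that $\mathcal N(H,T)$ contains only trivial maps.

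First, $T$ has rank $r$. Otherwise some nonzero functional $g$ vanishes on its columns, and $x\mapsto g(x)W$ lies in $\mathcal N$ for every $W\in\mathbb R^{m\times m}$. But at a vertex with $g(v)\ne0$, the values of trivial maps fill a space of dimension at most $m+1<m^2$.

Next, suppose $GT+HZ=0$ with $Z\in\mathcal T_{\mathbf a}$. The map $A(x)=(Gx)e_1^\top$ satisfies (3) with all $u_k=0$. It has the form (4) with $f(t_k)=0$ for all $k$, so $f=0$. Its first column gives $G=HD$ with $D\in\mathcal D$. Injectivity of $H$ on the spans gives $Z=-DT$. Hence the kernel has dimension $c$, and the rank is $\nu$.

**Step 3: generic data are smooth points.** Let $\mathcal X=\bigcup_{\mathbf b}\operatorname{im}\Phi_{\mathbf b}$. By Step 1 and (S2), its dimension is at most $\nu$. Let $\mathcal Z$ be the union of the exceptional subset in (S1) and the images of the sets $\{\operatorname{rank}d\Phi_{\mathbf b}<\nu\}$. Then $\dim\mathcal Z<\nu$.

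By Step 2, the image under $\Phi_{\mathbf a}$ of any nonempty open set has dimension $\nu$. The semialgebraic set $\Phi_{\mathbf a}^{-1}(\mathcal Z)$ therefore has empty interior and is null. For almost every $(H,T)$, it follows that $\mathcal X$ is a smooth manifold near $HT$, with tangent space

$$\{GT+HZ:G\in\mathbb R^{m\times r},\ Z\in\mathcal T_{\mathbf a}\}.\tag{9}$$

Moreover, $d\Phi_{\mathbf b}$ has rank $\nu$ at every preimage of $HT$, for every $\mathbf b$.

**Step 4: a competitor is a linear image.** Let $H'T'=HT$ with $T'\in\mathcal T_{\mathbf b}$, and let $u=(u_1,\dots,u_n)$ be row $i$ of $T'$. For each $l\in[m]$, the line

$$\tau\mapsto(H'+\tau e_le_i^\top)T'=HT+\tau e_lu$$

lies in $\mathcal X$. By (9), $e_lu=G_lT+HZ_l$ for some $G_l$ and some $Z_l\in\mathcal T_{\mathbf a}$.

Define $A(x)=[G_1x\ \cdots\ G_mx]$. Column $k$ of these identities says that $(A(t_k)-u_kI)e_l\in HL_{a_k}$ for every $l$. Thus $A$ satisfies (3) with the scalars $u_k$. It is trivial, so $u_k=f(t_k)$ for a linear functional $f$.

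Applying this to every row gives $T'=BT$. Steps 1 and 3 give $\operatorname{rank}T'=r$, so $B$ is invertible.

**Step 5: finitely many possibilities remain.** The linear space $\mathcal U_{\mathbf b}(T)=\{B':B'T\in\mathcal T_{\mathbf b}\}$ contains $\mathcal DB$. The map

$$B'\mapsto(H'B'B^{-1},\,-B'T)$$

embeds it in the kernel of $d\Phi_{\mathbf b}(H',T')$, which has dimension $c$. Hence $\mathcal U_{\mathbf b}(T)=\mathcal DB$.

For each $\mathbf b$ such that $\mathcal U_{\mathbf b}(T)=\mathcal DB_0$ for some invertible $B_0$, put one such $B_0$ in $\mathfrak B(T)$. This finite set depends only on $T$. Fubini's theorem gives the stated order of quantifiers. ∎

*Proof of Theorem 3.2.* Under Assumption 3.1(b), let $T$ be the given regular matrix. Under Assumption 3.1(a), fix any regular $T$ for a rigid list, independently of $S_g$. Almost every $H_g$ has the following two properties.

- **(G1)** Its first $m$ rows satisfy the conclusion of Proposition A.4 for $T$.
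- **(G2)** It is injective on $B_0^{-1}L_b+\mathbb Rx$ for every $B_0\in\mathfrak B(T)$, every $b\in[J]$, and every $x$ that is a vertex or a column of $S_g$.

Indeed, (G2) involves finitely many fixed subspaces of dimension at most $p+1\le M$.

Let $(H,S)$ be feasible. We first find a matrix $T'$, with columns in the spans, such that $HT'=H_gT$. In case (b), take the corresponding columns of $S$. In case (a), the $J(p-1)+1$ observations from cell $a$ lie in the $J$ spaces $HL_b$. One such space contains $p$ of them, so

$$H_gL_a\subseteq HL_{\sigma(a)}\tag{10}$$

for some $\sigma(a)$. This supplies $T'$.

By (G1), $T'=BT$ with $B=DB_0$ invertible. Since $T$ has rank $r$, we get $HB=H_g$. Also $B^{-1}L_b=B_0^{-1}L_b$ for every $b$.

Let $s\in L_b$ be a column of $S$, and let $s_g$ be the corresponding true column. Then $H_g(B^{-1}s-s_g)=0$, and (G2) gives $s=Bs_g$. This proves the first assertion.

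In case (a), apply (10) and (G2) to the vertices in $L_a$. This gives $L_a\subseteq B^{-1}L_{\sigma(a)}$, so $B$ permutes the spans. This deduction does not use the part of (G2) that concerns $S_g$. If $M\ge d_2$, that part can be replaced by injectivity of $H_g$ on all sums $L_a+L_b$, because $B^{-1}s-s_g$ lies in such a sum. The exceptional set is then independent of $S_g$. ∎

### A.4 Proof of the Main Theorem

*Proof of Theorem 3.3.* Under (5), Lemma 3.1 supplies a rigid list. Either population assumption gives $\operatorname{rank}S_g=r$. By Theorem 3.2, every feasible pair is $(H_gB^{-1},BS_g)$, and its objective value is the true value plus $\log|\det B|$.

If this is at least the true value, Assumption 3.2 gives $B\in\mathcal A_{\mathcal P}$. Conversely, every $B\in\mathcal A_{\mathcal P}$ gives a feasible pair with exactly the true value. ∎

## B Comparison with Relation Completeness

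Say that a function $\psi$ on $\mathcal V$ *respects* a relation $\sum z_vv=0$ if $\sum z_v\psi(v)=0$. A function that respects all relations is the restriction of a linear map. The *rank* of a relation is the rank of its support.

**Lemma B.1.** *Let $H\in\mathbb R^{m\times r}$ be injective on the span of any $m$ vertices, and let $Gv=\lambda_vHv$ on $\mathcal V$. Then $\psi(v)=\lambda_vv$ respects every relation of rank at most $m$. In particular, $\lambda$ is constant on each circuit of rank at most $m$.*

*Proof.* We have $H\sum z_v\lambda_vv=G\sum z_vv=0$, and $H$ is injective on the span of the support. A circuit has only one relation up to scale. ∎

*Proof of Proposition 3.4.* Take $m=\kappa$ in Lemma B.1. Then $\psi$ extends to a matrix $D\in\mathcal D$ with $G=HD$. Lemma A.2 gives $\mu\le\kappa$.

Now assume relation completeness and $d_q<r$. There are at least two distinct spans, so $p+1\le d_q$.

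**Groups carrying a relation have dimension below $d_q$.** Suppose $\sum_{b\in I}z_b=0$, where $|I|\le q$, $z_b\in L_b$ and some $z_a\ne0$. Put $U=\sum_{b\in I}L_b$, which is a proper subspace of $\mathbb R^r$.

Let $F$ be a retained face spanning $L_a$. If $p\ge2$, the cone over $F$ is pointed, so the spans of the facets of $F$ intersect in $\{0\}$. Choose a facet $R$ with $z_a\notin\operatorname{span}R$. If $p=1$, take $R=\varnothing$. In both cases $L_a=\operatorname{span}R+\mathbb Rz_a$, and hence

$$U=\operatorname{span}R+\sum_{b\in I\setminus\{a\}}L_b.$$

The spans containing $R$ together span $\mathbb R^r$, by Lemma A.1. One of them is not contained in $U$. Substituting it for $L_a$ gives a sum of at most $q$ spans that strictly contains $U$. Therefore $\dim U\le d_q-1$.

**Vertex relations are generated in rank $d_q-1$.** Let $\psi:\mathcal V\to\mathbb R$ respect all relations of rank at most $d_q-1$. On each vertex-spanned subspace of at most that dimension, $\psi$ has a unique linear extension. This applies to every $L_a$ and to every $U$ above.

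The extensions $\psi_a$ to the $L_a$ thus satisfy $\sum_a\psi_a(z_a)=0$ for every relation among at most $q$ spans. By completeness, they do so for all relations. Hence $\sum_az_a\mapsto\sum_a\psi_a(z_a)$ is a well-defined linear extension of $\psi$ to $\mathbb R^r$. By duality, $\kappa\le d_q-1$. ∎

## C Proof of the Lower Bounds

**Lemma C.1 (Repeating samples).** *Suppose $H_g[S_0,X]=H[S_0',X']$, with all source columns in the skeleton. Suppose that $S_0$ and $S_0'$ have rank $r$ and that $\operatorname{rank}X'>\operatorname{rank}X$. Let $S_g$ consist of $S_0$ and $t$ copies of $X$. For all large $t$, the pair $(H_g,S_g)$ does not maximize (1).*

*Proof.* By simultaneous diagonalization, $\det(S_0S_0^\top+tXX^\top)$ is a polynomial in $t$ of degree $\operatorname{rank}X$, with positive leading coefficient. The corresponding polynomial for the competitor has higher degree. ∎

**Lemma C.2.** *If $\mathcal A_{\mathcal P}$ is transitive on the facets, any source matrix containing all vertices is sufficiently scattered.*

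*Proof.* The ellipsoid $\mathcal E$ is unique, hence invariant. It touches some facet, and therefore all of them. So all vertices of $\mathcal P^*$ lie on $\partial\mathcal E^*$. By strict convexity, no other point of $\mathcal P^*$ does. ∎

*Proof of Theorem 3.5.* Append all vertices to the given source matrix and call the result $S_0$. In each part we verify Lemma C.1 for a set of $H_g$ of positive measure, with $X$ taken from a finite family. There are countably many pairs $(X,t)$, so one pair works on a set of positive measure.

**Part 1.** Since $0\in\mathcal P$, every cell has interior in its span. Choose a nonzero point $s_0$ in the relative interior of cell $b$, and a skeleton point $s\notin L_b$. As $M\le p$, some $H_0$ satisfies $H_0L_b=\mathbb R^M$ and $H_0s=H_0s_0$.

For every $H_g$ near $H_0$, there is a nonzero $s'$ in cell $b$ with $H_gs'=H_gs$. Take $H=H_g$, $S_0'=S_0$, $X=[s,s]$ and $X'=[s,s']$. The ranks are one and two.

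**Part 2.** For almost every $H_g$, we have $H_gv\ne0$ on $\mathcal V$, and Lemma A.2 gives $G\notin H_g\mathcal D$ with $Gv=\lambda_vH_gv$. Adding a multiple of $H_g$ makes all $\lambda_v$ nonzero. Then $GL_a=H_gL_a$ for every $a$.

The function $\lambda$ is nonconstant on some component $\mathcal V\cap V_i$. Parallel vertices have equal values, so $\dim V_i\ge2$. The polytope $E_i\mathcal P$ has the origin in its relative interior, and its vertex set is $\mathcal V\cap V_i$. Its graph is connected, so it has an edge $[v,w]$ with $\lambda_v\ne\lambda_w$. A functional exposing this edge has a positive maximum. Composed with $E_i$, it exposes the same edge in $\mathcal P$. Since $p\ge2$, the plane $\operatorname{span}\{v,w\}$ lies in some $L_a$.

Choose a circuit $C\ni v,w$, with relation $\sum_{x\in C}z_xx=0$. Let the columns of $X$ be the elements of $C\setminus\{v,w\}$ and the vector

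$$s=\varepsilon(z_vv+z_ww),$$

where $\varepsilon>0$ is small enough that $s\in\mathcal P$. Then $\operatorname{rank}X=|C|-2$. The matrix $X$ depends only on $(C,v,w)$.

To represent the same observations with $G$, replace each nonzero vertex $x$ by $x/\lambda_x$, and replace $s$ by

$$s'=\varepsilon\Big(\frac{z_vv}{\lambda_v}+\frac{z_ww}{\lambda_w}\Big)=\frac{s}{\lambda_w}+\varepsilon z_v\Big(\frac1{\lambda_v}-\frac1{\lambda_w}\Big)v.$$

Represent each remaining column of $S_0$ within its own span. Then $S_0'$ has rank $r$. Since $v\notin\operatorname{span}(C\setminus\{v,w\})$, we have $\operatorname{rank}X'=|C|-1$.

Finally, multiply $G$ by a large constant and divide the new sources by it. Because the origin is interior, all sources then lie in the skeleton.

**Part 3.** Let $v_0,\dots,v_d$ and $w_0,\dots,w_d$ be congruent centered regular simplices in the two factors of $\mathbb R^d\oplus\mathbb R^d$. Let $\mathcal P$ be their convex hull. The vertex sets of its proper faces are exactly the sets that omit at least one $v_i$ and at least one $w_j$. Thus the $L_a$ are the spans of all $p$-subsets of vertices, and Lemma C.2 applies.

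Here $c=2$ and $\kappa=d$. Partition the $v_i$ into singletons and keep the $w_j$ together. Then (2) reads $m\ge d$, so $\mu=d$.

Let $M=d$. For almost every $H_g$, any $d$ of the vertex images are independent. Let $\sigma$ exchange $v_0$ and $w_0$ and fix the other vertices. The vectors $H_gw_0,H_gv_1,\dots,H_gv_d$ satisfy a relation with all coefficients nonzero. So do $H_gv_0,H_gw_1,\dots,H_gw_d$.

The relations among the vertices are generated by $\sum v_i=0$ and $\sum w_j=0$. Hence there is a linear map $G$ such that $G\sigma(x)$ is a nonzero multiple of $H_gx$ for every vertex $x$. The spaces $GL_a$ are then a permutation of the spaces $H_gL_a$.

Take $X=[v_0,\dots,v_d]$, of rank $d$. Under $G$, its observations are represented by nonzero multiples of $w_0,v_1,\dots,v_d$, which have rank $d+1$. The columns of $S_0$ are represented in the permuted spans, with rank $r$. Rescale as in Part 2. ∎

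## D Polytope Certificates

*Proof of Proposition 4.1.*

**The $\ell_1$ domains.** Here $c=r$. Every part of a partition has rank at least one, so (2) holds with $m=1$.

**The cubes.** Take $m=2$, $p=1$ and the list of all labels. Let $H$ have rows $h_1,h_2$, viewed as linear functionals. Define two spaces of functions on $\mathcal V$:

$$\mathcal F_1=\operatorname{span}\{\ell h_1,\ \ell h_2\},\qquad\mathcal F_2=\operatorname{span}\{\ell h_1^2,\ \ell h_1h_2,\ \ell h_2^2\},$$

where $\ell$ ranges over all linear functionals.

Suppose that $Hv\ne0$ on $\mathcal V$ and that $T$ has no zero column. A matrix with rows $g_1,g_2$ lies in $\mathcal K(H)$ exactly when $g_1h_2-g_2h_1$ vanishes on $\mathcal V$. Condition (3) says that $Hv$ is an eigenvector of $A(v)$ for every $v$. Equivalently,

$$A_{21}h_1^2+(A_{22}-A_{11})h_1h_2-A_{12}h_2^2=0\quad\text{on }\mathcal V.$$

Therefore $\dim\mathcal K=2r-\dim\mathcal F_1$ and $\dim\mathcal N=4r-\dim\mathcal F_2$.

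Any particular $H$ gives lower bounds for the generic dimensions of $\mathcal F_1$ and $\mathcal F_2$. Choose $h_2=x_r$ and $h_1=t:=x_1+\dots+x_{r-1}$, and restrict to the vertices with $x_r=1$. On this $(r-1)$-cube, $\mathcal F_1$ contains $1$, $x_i$ and $x_it$ for $i<r$. The space $\mathcal F_2$ contains these functions and also $x_it^2$.

These $3r-2$ functions are independent. To see this, reduce a vanishing combination to its unique multilinear form, and let $\alpha_i$ and $\beta_i$ be the coefficients of $x_it^2$ and $x_it$.

- The coefficient of $x_ix_jx_k$ is $2(\alpha_i+\alpha_j+\alpha_k)$. Since $r-1\ge4$, all $\alpha_i$ vanish.
- The coefficient of $x_ix_j$ is then $\beta_i+\beta_j$, so all $\beta_i$ vanish.
- The remaining functions $1,x_1,\dots,x_{r-1}$ are independent.

Thus generically $\dim\mathcal K\le1$ and $\dim\mathcal N\le r+2$. The first bound gives $c=1$ and $\mu\le2$. The second gives $2$-rigidity, by Lemma A.3.

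**Sign-symmetric polytopes.** Let $\psi:\mathcal V\to\mathbb R$ respect all relations of rank at most three. Write $v^{(i)}$ for $v$ with coordinate $i$ negated. If $v_i\ne0$ and $w_i\ne0$, then

$$\frac{v-v^{(i)}}{2v_i}=e_i=\frac{w-w^{(i)}}{2w_i}.$$

This relation lies in $\operatorname{span}\{v,w,e_i\}$. Hence $\gamma_i=(\psi(v)-\psi(v^{(i)}))/(2v_i)$ does not depend on $v$.

Negating the nonzero coordinates of $v$ one at a time gives $\psi(v)-\psi(-v)=2\sum_i\gamma_iv_i$. Also $\psi(-v)=-\psi(v)$. So $\psi$ is linear, and $\mu\le\kappa\le3$.

**Products.** Take a generic $H$ with three rows, and let $Gx=\lambda_xHx$ on $\mathcal V$. Consider distinct nonzero vertices $x=(v,w)$ and $x'=(v',w)$. If they are parallel, then $\lambda_x=\lambda_{x'}$.

Otherwise their span is a plane containing $(v-v',0)$, so it meets the second factor in at most a line. That factor has dimension at least two. Hence $\mathcal P_2$ has a vertex $w'$ such that $z=(0,w'-w)$ lies outside the plane. The vertices $x,x',x+z,x'+z$ form a circuit of rank three, and Lemma B.1 again gives $\lambda_x=\lambda_{x'}$.

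The same argument applies with the factors exchanged. Each factor has at least three vertices, so changes in one factor at a time connect $\mathcal V$, even if the origin is a vertex. Thus $\lambda$ is constant, and Lemma A.2 gives $\mu\le3$.

For two copies of the centered regular $d$-simplex, Lemma C.2 applies. In any relation $\sum_{i,j}z_{ij}(v_i,w_j)=0$, the row sums $\sum_jz_{ij}$ are all equal. A relation of rank less than $d$ omits some index $i$, so all its row sums vanish. The constant function $1$ therefore respects all such relations. It does not respect the relation $\sum_{i,j}(v_i,w_j)=0$. Hence $\kappa\ge d$.

**Vertices in general position.** Every circuit has $r+1$ elements, so $c=1$ and $\kappa=r$. If some part of $\Pi$ has rank $r$, the bracket in (2) is at least $|\Pi|-1$, and (2) holds for every $m\ge1$. Otherwise all parts are independent, and the bracket equals $n-r$. The partition into singletons is then the most restrictive, and it requires $m(n-r)\ge n-1$. ∎
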